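\documentclass[english,conference,letter]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}
\usepackage{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The exact order of decrease of the normalized capacity of the binary deletion channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Write $F(d)=C(d)/(1-d)$, where $C(d)$ is the capacity of the binary channel that deletes each bit independently with probability $d$. Dalai proved that $F(d)$ tends to its infimum $c$ as $d\to1$, and Rahmati and Duman proved that $F$ is non-increasing. Here every increment of $F$ is determined up to a constant factor: with $F(1)=c$, the difference $F(d_1)-F(d_2)$ is of order $(d_2-d_1)\ln(e/d_2)$, uniformly over $0\le d_1<d_2\le1$. Thus $F$ is strictly decreasing on the whole interval, and the convexity inequality conjectured by Dalai holds with a quadratic margin on every chord ending at $d=1$. The proof shows that the output of a capacity achieving input can be aligned with that input. The constants are absolute, but too weak to change the known decimal bounds on $c$.
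\end{abstract}

\section{Introduction}
The binary deletion channel $W^d$ removes each input bit with probability $d$, independently of the others, and delivers the remaining bits in order. Its capacity $C(d)$ is well defined by the coding theorem of Dobrushin \cite{dobrushin}, but its value is unknown. It is convenient to measure it per received bit, by
\begin{equation}
F(d)=\frac{C(d)}{1-d}.
\end{equation}

Dalai \cite[Theorem 2]{dalai} proved that
\begin{equation}
\label{eq:dalai}
c=\lim_{d\to1}F(d)\quad\text{exists and equals}\quad\inf_d F(d),
\end{equation}
and conjectured that $C(d)$ is convex. Together with the computations of \cite{fertonani}, equation \eqref{eq:dalai} gave $c\le0.4143$ bits. Larger computations have since lowered this number to $0.3745$ \cite{rubinstein}, $0.3578$ \cite{pinto}, $0.25$ \cite{soysal} and $0.2218$ \cite[Table 3]{papailiopoulos}. In the other direction, Mitzenmacher and Drinea \cite{md} showed that $F(d)\ge0.1185$ bits for every $d$; see \cite{rubinstein,papailiopoulos,aghajan} for improvements.

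Less is known about the shape of the curve. Rahmati and Duman \cite{rahmati} strengthened \eqref{eq:dalai} by proving that
\begin{equation}
\label{eq:rd}
F(d_1)-F(d_2)\ge0\qquad\text{for }d_1<d_2,
\end{equation}
which is the convexity inequality for chords ending at $d=1$. Aghajan and Duman \cite{aghajan} identified $c$ with the analogous limit for the Poisson repeat channel. To our knowledge, \eqref{eq:rd} is the strongest published comparison of this kind. It is the one used in \cite{soysal,papailiopoulos} to extend bounds from one deletion probability to another, and it leaves open whether $F$ is constant on some interval.

In this paper the left hand side of \eqref{eq:rd} is determined up to a constant factor. Put $F(1)=c$. We prove that there are absolute constants $0<a\le b$ such that
\begin{equation}
\label{eq:main}
a\ln\frac{e}{d_2}\ \le\ \frac{F(d_1)-F(d_2)}{d_2-d_1}\ \le\ b\ln\frac{e}{d_2}
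\end{equation}
for all $0\le d_1<d_2\le1$, however close the two points are. This contains \eqref{eq:dalai} and \eqref{eq:rd}. It also shows that the convergence in \eqref{eq:dalai} holds for slopes: every chord of $C$ over an interval $[d_1,d_2]\subseteq[1/2,1]$ has slope $-c-\Theta(1-d_1)$. We do not prove the full convexity conjecture, and our value of $a$ is far too small to affect the decimal bounds quoted above.

The main idea is that an optimal input cannot be nearly periodic, since nearly periodic segments carry little information. Someone who knows both the input and the output can therefore find where most input positions lie in the output, within a bounded number of symbols. For the lower bound in \eqref{eq:main}, the transmitter deletes some bits at random before sending; because of the alignment, the output carries information about this choice. For the upper bound, the transmitter repeats some bits, and the alignment limits the damage done by the extra copies.

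Several ingredients have earlier sources. Deleting or repeating bits before the channel goes back to \cite{md}, and is used to prove \eqref{eq:rd} in \cite{soysal,aghajan}. A repetition stage close to the identity is also studied in \cite{aghajan}. Kanoria and Montanari \cite{kanoria} deduced structure of the input from its optimality, for small $d$. Bounding information by a transportation distance is in the spirit of \cite{pw}, and aligning an output by tests at several scales is a method from the reconstruction of random strings \cite{pz,hpp}. What is added here is an alignment theorem for optimal inputs which is uniform in $d$, and its use in comparing capacities.

\section{Notation and a Lipschitz bound for $C(d)$}
From now on information is measured in nats, and $h$ is the binary entropy function. We write $p=1-d$ and $p'=1-d'$. The letter $K$ denotes a positive absolute constant, which may change between occurrences. For a word $x$, let $x(i,j]=x_{i+1}\cdots x_j$, indices outside the word being omitted.

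For an input $X$ of length $n$, let $Y=W^d(X)$ be the output. Let $M_i$ be $1$ if bit $i$ survives and $0$ otherwise, and put $N_t=M_1+\dots+M_t$. We call $M$ the \emph{mask}. Let $nC_n(d)$ be the maximum of $I(X;Y)$, and call $X$ \emph{optimal} for $d$ if it attains this maximum. The bound of \cite{md} and the erasure bound give
\begin{equation}
\label{eq:c0}
c_0\,p\le C(d)\le p\ln2,\qquad c_0=0.08.
\end{equation}
If $X$ is cut at fixed places into blocks $X^{(j)}$, then $Y$ is the concatenation of their conditionally independent outputs. Hence
\begin{equation}
\label{eq:blocks}
I(X;Y)\le\sum_j I\big(X^{(j)};W^d(X^{(j)})\big).
\end{equation}

The first lemma is a form of \cite[Lemma 1]{dalai} whose error term depends only on the mean output length.

\begin{lemma}
\label{l:finite}
For every $n$ and $d$,
\begin{equation}
\label{eq:finite}
nC(d)\le nC_n(d)\le nC(d)+1+\ln(1+np).
\end{equation}
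If $V$ is a random word of random length at most $m$, then
\begin{equation}
\label{eq:variable}
I(V;W^d(V))\le C(d)\,\E|V|+1+2\ln(m+1).
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:blocks}, $nC_n(d)$ is subadditive, so $C(d)=\lim C_n(d)=\inf C_n(d)$. Now send many independent optimal blocks of length $n$. Their outputs can be separated once their lengths are known. Each length is a non-negative integer of mean $np$, and so has entropy at most $1+\ln(1+np)$. This proves \eqref{eq:finite}. Conditioning on $|V|$ gives \eqref{eq:variable}.
\end{IEEEproof}

The next lemma will give the upper bound in \eqref{eq:main} away from $d=1$.

\begin{lemma}
\label{l:lip}
For $0\le d<d'<1$,
\begin{equation}
C(d)-C(d')\le(d'-d)\left(1+\ln\frac4{d'}\right).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $Y'=W^{d'}(X)$. The deleted bits form $|Y'|+1$ gaps, of lengths $G_j\ge0$. Obtain $Y=W^d(X)$ by restoring each deleted bit with probability $\gamma=(d'-d)/d'$. Let $L_j$ be the number of bits restored in gap $j$. The word $Y$ is determined by $Y'$, the vector $L$, and the values of the restored bits. Therefore
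\[
I(X;Y)\le I(X;Y')+I(X,G;L|Y')+n\gamma d'\ln2 .
\]
Given $(X,G,Y')$, the $L_j$ are independent with laws $\mathrm{Bin}(G_j,\gamma)$. We compare them with independent Poisson variables of mean $\mu=\gamma d'/p'$. By data processing from the case of one trial, $D(\mathrm{Bin}(G_j,\gamma)\|\mathrm{Poi}(G_j\gamma))\le G_j\gamma^2$. Hence $I(X,G;L|Y')$ is at most
\[
\E\sum_j\Big[G_j\gamma^2+G_j\gamma\ln\frac{G_jp'}{d'}-G_j\gamma+\mu\Big].
\]
We have $\E\sum_jG_j=nd'$, and the mean number of gaps is $np'+1$. Given that a particular bit is deleted, its gap has mean length at most $1+2d'/p'\le2/p'$. By Jensen's inequality the last display is thus at most $n\gamma d'(\gamma+\ln(2/d'))+\mu$. Take $X$ optimal for $d$, divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

\section{Alignment of optimal inputs}
Throughout this section $0<d<1$. Let $\rho(y,y')$ be the least number of insertions and deletions that turn $y$ into $y'$. For two inputs, let
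\begin{equation}
\Delta(x,x')=\min\E\,\rho\big(W^d(x),W^d(x')\big),
\end{equation}
the minimum being over all couplings of the two outputs. This transportation distance satisfies the triangle inequality. By Kantorovich--Rubinstein duality, there is a real function $\phi$ on words, $1$-Lipschitz for $\rho$, with
\begin{equation}
\label{eq:dual}
\E\phi(W^d(x'))-\E\phi(W^d(x))=\Delta(x,x').
\end{equation}

We first show that a nearly periodic input achieves at most half of the rate in \eqref{eq:c0}.

\begin{lemma}
\label{l:periodic}
There are an absolute constant $\varepsilon\in(0,1)$ and an absolute integer $R\ge2$ with the following property. Let $ps\ge1$, and let $V=V_0\cdots V_{R-1}$ be a random word made of $R$ blocks of length $s$. If $\Delta(V_{j-1},V_j)\le\varepsilon ps$ almost surely for $1\le j<R$, then
\begin{equation}
I(V;W^d(V))\le\tfrac12c_0Rps.
\end{equation}
\end{lemma}
\begin{IEEEproof}
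Fix $\eta\in(0,1/4]$ with $5\eta\ln(1/\eta)+8\eta\le c_0/4$. Put
\[
A=\Big(1+\frac1\eta\Big)\ln\Big(1+\frac1\eta\Big),\quad
R=\Big\lceil\frac{4A}{c_0}\Big\rceil,\quad \varepsilon=\frac\eta R .
\]
Cut each word of length $s$ into cells of length $\lceil\eta/p\rceil$, the last one possibly shorter. Record the fraction of ones in each cell, rounded down to a multiple of $\eta$. There are at most $(1+1/\eta)ps$ cells, and hence at most $e^{Aps}$ possible records.

Two words with the same record satisfy $\Delta\le4\eta ps$. To see this, couple corresponding cells, of length $w$ say, so that they have the same number $Z$ of survivors. If $Z=1$, the two survivors can be made equal except with probability $\eta$. If $Z\ge2$, the outputs are at distance at most $2Z\le2Z(Z-1)$. Since $(w-1)p<\eta$, the mean distance is at most
\[
2\eta wp+2w(w-1)p^2\le4\eta wp,
\]
and we add over the cells.

Choose one representative word for each record, and let $\bar V$ be the representative of $V_0$. Then $H(\bar V)\le Aps$, and $\Delta(\bar V,V_j)\le5\eta ps$ for every $j$. Given $(\bar V,V_j)$, couple $Y_j=W^d(V_j)$ optimally with $\bar Y=W^d(\bar V)$. As $\bar Y$ is independent of $V_j$ given $\bar V$, we have $I(V_j;Y_j|\bar V)\le H(Y_j|\bar Y)$.

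A word $\bar y$ of length $m$ is edited by deleting a subset of its symbols and inserting a word at each of $m+1$ places. Thus
\[
\sum_y\eta^{\rho(y,\bar y)}\le(1+\eta)^m(1-2\eta)^{-m-1}\le e^{4\eta(m+1)} .
\]
Gibbs' inequality now gives
\[
H(Y_j|\bar Y)\le5\eta ps\ln\frac1\eta+4\eta(ps+1)\le\tfrac14c_0ps .
\]
By \eqref{eq:blocks} applied conditionally on $\bar V$, the information in $V$ is at most $Aps+Rc_0ps/4$. The choice of $R$ concludes the proof.
\end{IEEEproof}

Fix these $\varepsilon$ and $R$. Put $g=\lceil1/p\rceil$, so that $1\le pg<2$. A position $t\in\{0,\dots,n\}$ of $x\in\{0,1\}^n$ is \emph{$s$-periodic} if $t+Rs\le n$ and the blocks $x^{(j)}=x(t+js,t+(j+1)s]$ satisfy
\[
\Delta(x^{(j-1)},x^{(j)})\le\varepsilon ps,\qquad1\le j<R .
\]
For an integer $u\ge2$, the position is \emph{$u$-regular} if it is not $kg$-periodic for any integer $k\ge u$.

\begin{lemma}
\label{l:regular}
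If $X$ is optimal for $d$, then for every $u\ge2$
\begin{equation}
\frac1n\sum_{t=0}^n\Prob(t\text{ is not $u$-regular in }X)\le K\frac{\ln u}u .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix an integer $v\ge2$ and put $\ell=2Rvg$. Let $S_t$ be the least $k\in[v,2v)$ for which $t$ is $kg$-periodic, with $S_t=0$ if there is none. We may assume $\ell\le2n$, since otherwise all $S_t$ vanish.

Fix a residue $r$ modulo $\ell$ and cut $X$ at the positions $t\equiv r$. This gives at most $n/\ell+2\le5n/\ell$ blocks. Put $\Lambda=1+\ln(1+4Rv)$. By \eqref{eq:finite}, a block of length $m\le\ell$ carries information at most $mC(d)+\Lambda$, whatever its law.

Consider the block that starts at a cut $t$. The variable $S_t$ is a function of this block, and $H(S_t)\le\Lambda$. Given $S_t=k\ne0$, apply Lemma \ref{l:periodic} to its first $Rkg$ bits and \eqref{eq:finite} to the remainder. By \eqref{eq:c0}, the conditional information is at most $mC(d)+\Lambda-c_0Rv/2$. Optimality and \eqref{eq:blocks} therefore give
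\[
nC(d)\le nC(d)+\frac{10\Lambda n}{\ell}-\frac{c_0Rv}2\sum_{t\equiv r}\Prob(S_t\ne0).
\]
Adding over the $\ell$ residues, $\sum_t\Prob(S_t\neq0)\le Kn(\ln v)/v$. It remains to add over $v=u,2u,4u,\dots$
\end{IEEEproof}

At a regular position the output can be aligned with the input.

\begin{lemma}
\label{l:estimator}
Let $u\ge2$ and $0\le t\le n-Rn^{2/3}$. There is a function $\hat N_t^u(x,y)$ with values in $\{0,\dots,n\}$ such that, whenever $t$ is $u$-regular in $x$,
\begin{equation}
\label{eq:estimator}
\Prob\big(|\hat N_t^u-N_t|>2u\,\big|\,X=x\big)\le Ke^{-u/K}+\frac4{pn^{1/3}} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use a standard concentration bound. Let $\Phi$ be a function of $m$ of the variables $M_i$, which changes by at most $1$ when one of them changes. Its Doob martingale has increments $\alpha_i(M_i-p)$, with $\alpha_i$ predictable and $|\alpha_i|\le1$. Hence $\E e^{\theta(\Phi-\E\Phi)}\le e^{\theta^2pm}$ for $|\theta|\le1$, and
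\begin{equation}
\label{eq:conc}
\Prob(|\Phi-\E\Phi|>z)\le2e^{-z^2/(4pm)},\quad0\le z\le2pm .
\end{equation}

By enlarging $K$ we may assume $u\ge60/\varepsilon$. If $t$ is not $u$-regular, put $\hat N_t^u=0$. Otherwise, consider every $s=kg$ with $k\ge u$ and $s\le n^{2/3}$. Since $t$ is not $s$-periodic, \eqref{eq:dual} provides $j\in\{1,\dots,R-1\}$, a $1$-Lipschitz $\phi$ and a number $\mu$, all determined by $x$, $t$ and $s$, with
\[
\E\phi(W^d(x^{(j-1)}))=\mu,\quad\E\phi(W^d(x^{(j)}))>\mu+\varepsilon ps .
\]
Say that an integer $m$ \emph{passes test $s$} if
\[
\phi\big(Y(m+\lfloor(j-1)ps\rfloor,\,m+\lfloor jps\rfloor]\big)\le\mu+\tfrac12\varepsilon ps .
\]
Let $\hat N_t^u$ be the largest $m$ in $[0,pt+pn^{2/3}/2]$ that passes all tests, and $0$ if there is none.

Consider the three counts $N_{t+is}-N_t$, $i=j-1,j,j+1$, and the values of $\phi$ on the outputs of the two blocks $x^{(j-1)}$ and $x^{(j)}$. Let $E_s$ be the event that all five are within $\varepsilon ps/10$ of their means. By \eqref{eq:conc}, $E_s$ fails with probability at most $10\exp(-\varepsilon^2k/(400R))$. These probabilities add to at most $Ke^{-u/K}$.

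Suppose that $E_s$ holds. For $m=N_t$, the tested substring is within distance
\[
2(\varepsilon ps/10+3)\le3\varepsilon ps/10
\]
of the output of $x^{(j-1)}$, and so $m$ passes test $s$. For $0\le m-N_t-ps<2$, it is within the same distance of the output of $x^{(j)}$, and so $m$ fails test $s$.

By Chebyshev's inequality, $|N_t-pt|\le pn^{2/3}/2$ except with probability $4/(pn^{1/3})$. Assume this and all the $E_s$. Then $N_t$ lies in the allowed range and passes every test. Let $m>N_t+2u$ lie in that range, and put $k=\lfloor(m-N_t)/(pg)\rfloor$. We have $k\ge u$ and $kg\le n^{2/3}$, and $m$ fails test $kg$. Hence $N_t\le\hat N_t^u\le N_t+2u$.
\end{IEEEproof}

Put $\hat N_t^u=0$ for $t>n-Rn^{2/3}$. This gives the first result of the paper.

\begin{theorem}
\label{th:align}
Let $0<d<1$ and let $X$ be optimal for $d$, of length $n$. For every integer $u\ge2$,
\begin{equation}
\frac1n\sum_{t=0}^n\Prob\big(|\hat N_t^u(X,Y)-N_t|>2u\big)\le K\frac{\ln u}u+\frac K{pn^{1/3}} .
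\end{equation}
\end{theorem}
\begin{IEEEproof}
Combine Lemmas \ref{l:regular} and \ref{l:estimator}. There are at most $Rn^{2/3}+1$ final positions, and we count each as a failure.
\end{IEEEproof}

\section{Deleting bits before the channel}
For $0<d<1$, fix an optimal input for each length $n$ and define
\begin{equation}
J(d)=\liminf_{n\to\infty}\frac1n\sum_{i=1}^nD\big(P_{XY|M_i=0}\,\big\|\,P_{XY}\big).
\end{equation}
This measures how visible a single deletion is when both $X$ and $Y$ are known.

\begin{lemma}
\label{l:thin}
For $0\le d'<d<1$,
\begin{equation}
F(d')-F(d)\ge\frac{d-d'}{pp'}\,J(d).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $X$ be the chosen optimal input for $d$. Delete each of its bits with probability $\gamma=1-p/p'$. Let $B_i$ be the indicator of this deletion, and $V$ the resulting word. Then $Y=W^{d'}(V)$ is an output of $W^d$ on $X$, and depends on $(X,B)$ only through $V$. The $B_i$ are independent of each other and of $X$, so
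\begin{align*}
I(V;Y)&=I(X;Y)+I(B;X,Y)\\
&\ge nC(d)+\sum_iI(B_i;X,Y).
\end{align*}
The law of $(X,Y)$ given $B_i=1$ is $P_{XY|M_i=0}$. Hence
\[
I(B_i;X,Y)\ge\gamma D(P_{XY|M_i=0}\|P_{XY}).
\]
Since $\E|V|=np/p'$, equation \eqref{eq:variable} gives $pF(d')\ge C(d)+\gamma J(d)$. Divide by $p$.
\end{IEEEproof}

\begin{lemma}
\label{l:J}
There is an absolute $\kappa>0$ such that
\begin{equation}
J(d)\ge\kappa p^2\ln(e/d),\qquad0<d<1 .
\end{equation}
Moreover, $J(d)\ge(1-o(1))\ln(1/d)$ as $d\to0$.
\end{lemma}
\begin{IEEEproof}
It suffices to prove the second statement and the bound $J(d)\ge p^2/K$.

We start with the latter. Let $\pi_i=\Prob(M_i=1|X,Y)$. The density of $P_{XY|M_i=0}$ with respect to $P_{XY}$ is $(1-\pi_i)/d$. Pinsker's inequality thus gives
\begin{equation}
\label{eq:pinsker}
D(P_{XY|M_i=0}\|P_{XY})\ge\frac{(\E|\pi_i-p|)^2}{2d^2}.
\end{equation}
Choose an absolute $u$ for which the term $K(\ln u)/u$ in Theorem \ref{th:align} is at most $1/512$. Choose an integer $L$ such that $\sigma=\sqrt{Lpd}$ lies in $[64u,65u]$.

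The centered binomial variable $Z=N_{t+L}-N_t-Lp$ has $\E Z^2=\sigma^2$ and $\E Z^4\le4\sigma^4$. Hence $\E|Z|\ge\sigma/2$, by H\"older's inequality. Let $\xi\in\{-1,1\}$ be the sign of $\hat N_{t+L}^u-\hat N_t^u-Lp$. Let $\delta_t$ be the probability that one of these two estimates errs by more than $2u$. If neither does, then $\xi Z\ge|Z|-8u$. Since $\xi$ is a function of $(X,Y)$, the Cauchy--Schwarz inequality gives
\[
\sum_{i=t+1}^{t+L}\E|\pi_i-p|\ge\E[\xi Z]\ge\frac\sigma2-8u-2\sigma\sqrt{\delta_t}.
\]
As $n\to\infty$, the average of $\sqrt{\delta_t}$ over $0\le t\le n-L$ is at most $1/16+o(1)$. Averaging over $t$, we obtain
\[
\liminf_{n\to\infty}\frac1n\sum_i\E|\pi_i-p|\ge\frac\sigma{4L}=\frac{pd}{4\sigma}.
\]
By \eqref{eq:pinsker} and convexity, $J(d)\ge p^2/(32\sigma^2)$.

Now let $d$ be small, so that $g=2$. This time put $u=\lceil\ln^2(1/d)\rceil$ and $L=20Ru^2$. Take $n$ large enough that $Rn^{2/3}\ge2L$ and that the right hand side of \eqref{eq:estimator} is at most $d^2$; this is possible for small $d$. Fix $x$ and $i$ such that $2L<i\le n-Rn^{2/3}$, and such that both
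\[
t=i-L\quad\text{and}\quad t'=i+5u
\]
are $u$-regular in $x$. By Lemma \ref{l:regular}, such pairs have weight at least $1-K(\ln u)/u-o(1)$ when $x$ is distributed as $X$ and $i$ is uniform. The probabilities below are conditional on $X=x$.

Let $T$ be the event that
\[
Y(m,m+2L]=x(t,t+2L]
\]
for some $m$ with $|m-\hat N_t^u|\le2u$. It occurs if $\hat N_t^u$ is within $2u$ of $N_t$ and no bit in $(t,t+2L]$ is deleted. Thus $\Prob(T^c)\le3Ld$.

Next, condition on $M_i=0$. Except with probability $4Ld+d$, the estimate is still within $2u$ and no other bit in $(i-2L,i+2L]$ is deleted. We claim that $T$ then fails. Suppose that it holds with $m=N_t+r$, where $|r|\le4u$. Comparing symbols on the two sides of the deletion, we find
\begin{align*}
x_l&=x_{l+r}&&\text{for }t<l\le i-5u,\\
x_l&=x_{l+r+1}&&\text{for }t'<l\le i+L .
\end{align*}
Both ranges have length $L-5u\ge8Ru^2$. If $r\ne0$, the first line makes $t$ an $s$-periodic position with $s=u|r|g$. If $r=0$, the second makes $t'$ an $s$-periodic position with $s=ug$. Either case contradicts regularity.

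So $\Prob(T^c|M_i=0)\ge1-5Ld$. By data processing, the divergence conditional on $X=x$ is at least
\[
(1-5Ld)\ln\frac1{3Ld}-\ln2=(1-o(1))\ln\frac1d .
\]
As $X$ is independent of $M_i$, the divergence in the definition of $J$ is the average of these conditional divergences. The remaining pairs $(x,i)$ contribute non-negative terms.
\end{IEEEproof}

\section{Repeating bits before the channel}
Near $d=1$, Lemma \ref{l:lip} bounds the slope of $F$ only by $K/p$. We now remove the factor $1/p$.

\begin{lemma}
\label{l:stretch}
If $1/2\le d<d'<1$ and $p'\ge2p/3$, then
\begin{equation}
F(d)-F(d')\le K(d'-d).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $X$ be optimal for $d$, with $n$ large in terms of $p$. Put
\[
\beta=\frac{p-p'}{p'd'}\le1,\qquad\delta=\frac{\beta p'^2}p\le2(d'-d)\le1 .
\]
Let $S$ contain each position independently with probability $\beta$. Obtain $V$ from $X$ by writing the bits in $S$ twice, and let $Z=W^{d'}(V)$.

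Put $M_i=1$ if at least one copy of bit $i$ survives. This has probability $p'+\beta p'd'=p$, so the subsequence $Y$ selected by $M$ is an output of $W^d$ on $X$. Let $A$ be the set of positions with two surviving copies. Given $(X,M)$, each survivor is in $A$ independently with probability $\delta$, and $Z$ is $Y$ with those symbols doubled. We will show that
\begin{align}
H(Z)&\ge H(Y)-2\delta pn,\label{eq:HZ}\\
H(Z|X,S)&\le H(Y|X)+K\delta pn.\label{eq:HZX}
\end{align}
These give $I(V;Z)=I(X,S;Z)\ge nC(d)-K\delta pn$. Since $(1+\beta)p'=(1+\delta)p$, equation \eqref{eq:variable} then yields
\[
(1+\delta)F(d')\ge F(d)-K\delta .
\]
The lemma follows because $F\le\ln2$.

\emph{Proof of \eqref{eq:HZ}.} Mark the second copies in $Z$. The marked word has entropy $H(Y)+pn\,h(\delta)$. Given $Z$, assign to each set of $k$ marks the probability $\delta^k(1+\delta)^{-|Z|}$. By Gibbs' inequality, the conditional entropy of the marks is at most $\delta pn\ln(1/\delta)+2\delta pn$. Subtracting gives \eqref{eq:HZ}.

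To prove \eqref{eq:HZX}, we explain most second copies as other input bits of the same value. The few that cannot be explained in this way are located using $S$ and Theorem \ref{th:align}.

\emph{Unexplained copies are rare.} Let $\nu_i$ count the positions $l>i$ with $X_l=X_i$ that lie strictly before the first survivor after $i$. If there is no such survivor, we count to the end of the word. Note that $\nu_i$ is independent of $M_i$.

For an integer $m\ge1$, let $\tau_i$ be the $m$-th position after $i$ with value $X_i$. It exists for all but at most $2m$ values of $i$. When it exists, $\nu_i<m$ only if $(i,\tau_i]$ contains a survivor. Each position belongs to at most $2m$ of these intervals. Hence, for $n\ge2/p$,
\begin{equation}
\label{eq:nu}
\sum_i\Prob(\nu_i<m)\le2mpn+2m\le3mpn .
\end{equation}
Let $U=\{i\in A:\nu_i=0\}$. Taking $m=1$ gives $\E|U|\le3\delta p^2n$. Since $U\subseteq S$ and $3pp'^2<1/2$, concavity of $h$ gives
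\begin{equation}
\label{eq:U}
H(U|S)\le\beta n\,h(3pp'^2)\le K\beta p'^2n=K\delta pn .
\end{equation}
Equation \eqref{eq:nu} also implies
\begin{align}
\E\sum_{i\in A\setminus U}\ln\frac1{p\nu_i}
&\le\delta p\int_1^{1/p}\sum_i\Prob(\nu_i<v)\frac{dv}v\notag\\
&\le6\delta pn .\label{eq:explained}
\end{align}

\emph{Unexplained copies can be located.} Define
\[
q_i(m|x,y)=\sum_{j\ge1}2^{-2j-3}\,\one\big\{|m-\hat N_i^{2^j}(x,y)|\le2^{j+1}\big\}.
\]
Then $\sum_mq_i(m|x,y)\le1$. Put $\lambda_i=-\ln q_i(N_i|X,Y)$. Let $j_i$ be the least $j$ whose indicator equals $1$ at $m=N_i$. We have $j_i\le\log_2n$ and $\lambda_i\le(2j_i+3)\ln2$. By Theorem \ref{th:align},
\[
\frac1n\sum_i\Prob(j_i>j)\le Kj2^{-j}+\frac K{pn^{1/3}},
\]
and so $\sum_i\E\lambda_i^2\le Kn$ for large $n$. By \eqref{eq:nu} and the Cauchy--Schwarz inequality,
\begin{align}
\E\sum_{i\in U}\lambda_i&=\delta\sum_i\E\big[\lambda_i\one\{M_i=1,\nu_i=0\}\big]\notag\\
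&\le\delta\sqrt{Kn}\sqrt{3p^2n}\le K\delta pn .\label{eq:located}
\end{align}

\emph{Proof of \eqref{eq:HZX}.} Let $Q(z|x,U)$ be the probability of obtaining $z$ when each bit of $x$ survives independently with probability $p$, and the survivors in $U$ are written twice.

Fix $X=x$. Call the \emph{type} of $(M,A)$ the quadruple $(y,U,T,B)$, where $y$ is the value of $Y$ and
\[
T=(N_i)_{i\in U},\qquad B=\{N_i:i\in A\setminus U\}.
\]
The type determines the value $z$ of $Z$, and together with $M$ it determines $A$. For each type we claim that
\begin{equation}
\label{eq:inject}
\sum_M\Prob(M)\prod_{i\in A\setminus U}(p\nu_i)\le Q(z|x,U),
\end{equation}
where the sum runs over the masks compatible with that type.

Indeed, for each $i\in A\setminus U$, add to the mask one of the $\nu_i$ positions counted above. The new mask has probability $\Prob(M)(p/d)^{|B|}\ge\Prob(M)p^{|B|}$, and it produces $z$ under the rule that defines $Q$. The set $B$ fixes the ranks of the added positions among the survivors of the new mask. So $M$ and the choices can be recovered, and no mask is counted twice. This proves \eqref{eq:inject}, and shows that $Q(Z|X,U)>0$ almost surely.

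Now consider the random variable
\[
\Xi=\frac{P_{Y|X}(Y|X)}{Q(Z|X,U)\,(1+\delta)^{|Y|}}
\prod_{i\in A\setminus U}(p\nu_i)\prod_{i\in U}(pe^{-\lambda_i}).
\]
We sum over types, using \eqref{eq:inject} and $\Prob(A|M)\le\delta^{|U|+|B|}$. This bounds $\E[\Xi|X=x]$ by
\begin{multline*}
\sum_y\frac{P_{Y|X}(y|x)}{(1+\delta)^{|y|}}\sum_B\delta^{|B|}\sum_U(\delta p)^{|U|}\\
\times\sum_T\prod_{i\in U}q_i(T_i|x,y)\ \le\ (1+\delta p)^n ,
\end{multline*}
where $B\subseteq\{1,\dots,|y|\}$ and $U\subseteq\{1,\dots,n\}$. By Jensen's inequality, $\E\ln\Xi\le\delta pn$. Therefore
\begin{align*}
H(Z|X,U)&\le-\E\ln Q(Z|X,U)\\
&\le H(Y|X)+2\delta pn+\E|U|\ln\frac1p\\
&\quad+\E\sum_{i\in A\setminus U}\ln\frac1{p\nu_i}+\E\sum_{i\in U}\lambda_i .
\end{align*}
Here $\E|U|\ln(1/p)\le3\delta pn$, and the last two terms are bounded in \eqref{eq:explained} and \eqref{eq:located}. Finally, $H(Z|X,S)\le H(U|S)+H(Z|X,U)$, so \eqref{eq:U} gives \eqref{eq:HZX}.
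\end{IEEEproof}

\section{Behavior of $C(d)/(1-d)$}
We can now prove the main result. Recall that $F(1)=c$ denotes the limit in \eqref{eq:dalai}.

\begin{theorem}
\label{th:main}
There are absolute constants $0<a\le b$ such that, for all $0\le d_1<d_2\le1$,
\begin{equation}
a\ln\frac e{d_2}\le\frac{F(d_1)-F(d_2)}{d_2-d_1}\le b\ln\frac e{d_2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The case $d_2=1$ follows by taking a limit, so let $d_2<1$. Divide $[d_1,d_2]$ into finitely many intervals $[s,t]$ with $1-t\ge\frac23(1-s)$, each contained in $[0,1/2]$ or in $[1/2,1)$. On each of them Lemmas \ref{l:thin} and \ref{l:J} give
\[
F(s)-F(t)\ge\tfrac23\kappa(t-s)\ln(e/d_2).
\]
Adding these proves the lower bound.

If $t\le1/2$, Lemma \ref{l:lip} gives
\[
F(s)-F(t)\le\frac{C(s)-C(t)}{1-s}\le5(t-s)\ln\frac et .
\]
If $s\ge1/2$, Lemma \ref{l:stretch} gives $F(s)-F(t)\le K(t-s)$. Adding again,
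\[
F(d_1)-F(d_2)\le K\int_{d_1}^{d_2}\ln\frac ev\,dv .
\]
The mean of $\ln(d_2/v)$ over $[d_1,d_2]$ is at most $1$. So the integral is at most $2(d_2-d_1)\ln(e/d_2)$.
\end{IEEEproof}

\begin{remark}
Near $d=0$ the proof also gives the sharp constant. By Lemmas \ref{l:lip}, \ref{l:thin} and \ref{l:J}, the quotient in Theorem \ref{th:main} is $(1+o(1))\ln(1/d_2)$ nats as $d_2\to0$, uniformly in $d_1<d_2$.
\end{remark}

The first consequence gives the order of the slack in the inequality $C(\lambda d+1-\lambda)\le\lambda C(d)$ of \cite{rahmati}.

\begin{corollary}
\label{cor:chord}
The function $F$ is strictly decreasing on $[0,1]$. For $0\le d<1$ and $0<\lambda<1$, with $d_\lambda=\lambda d+1-\lambda$,
\begin{equation}
a\ln\frac e{d_\lambda}\le\frac{\lambda C(d)-C(d_\lambda)}{\lambda(1-\lambda)(1-d)^2}\le b\ln\frac e{d_\lambda}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
The numerator equals $\lambda(1-d)(F(d)-F(d_\lambda))$, and $d_\lambda-d=(1-\lambda)(1-d)$. Apply Theorem \ref{th:main}.
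\end{IEEEproof}

The second consequence concerns chords that need not end at $d=1$.

\begin{corollary}
\label{cor:slope}
For $0\le d_1<d_2\le1$ with $d_2\ge1/2$,
\begin{equation}
\label{eq:slope}
a(1-d_1)\le\frac{C(d_1)-C(d_2)}{d_2-d_1}-c\le3b(1-d_1).
\end{equation}
In particular, let $0\le d_1<d_2<d_3\le1$ satisfy $1-d_2<\frac a{3b}(1-d_1)$. Then $C(d_2)$ lies strictly below the chord of $C$ over $[d_1,d_3]$.
\end{corollary}
\begin{IEEEproof}
The middle term of \eqref{eq:slope} equals
\[
F(d_1)-F(1)+(1-d_2)\frac{F(d_1)-F(d_2)}{d_2-d_1}.
\]
Apply Theorem \ref{th:main} to both parts, using $\ln(e/d_2)\le2$. In the second statement we have $d_2>2/3$, so \eqref{eq:slope} applies to both $[d_1,d_2]$ and $[d_2,d_3]$. It shows that $C$ falls strictly faster on the first interval.
\end{IEEEproof}

Theorem \ref{th:main} shows that extending an upper bound on $C(d)$ to larger $d$ by \eqref{eq:rd} always loses something, even when the starting bound is exact. To turn this into better numerical bounds, one would need a much larger value of $a$, and hence a sharper estimate of $J(d)$ than Theorem \ref{th:align} provides. As for the conjecture in \cite{dalai}, the two corollaries prove the strict convexity inequality when the right endpoint is $1$, and when the middle point is much closer to $1$ than the left endpoint. The general case, in particular that of three nearby points, remains open.

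\end{document}
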